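# On the Cost of Decoding Delay in Sequential Compression of Sampled Cyclostationary Gaussian Processes with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the rate $R_d(D)$ needed with a decoding delay of $d$ samples approaches the rate-distortion function (RDF) $R(D)$ under mean squared error. The source is a uniformly sampled wide-sense cyclostationary (WSCS) Gaussian process with continuous autocorrelation and finite memory. The model is sequential coding, in which many independent copies of the source are encoded together. For every sampling interval and phase, and almost every $D$, we prove that
$$R_d(D)-R(D)=\big(\kappa\,\Gamma(\theta)/\theta^{2}+o(1)\big)\,d^{-3}.$$
Here $\theta$ is the reverse water-filling level, $\kappa$ is a universal constant, and $\Gamma(\theta)$ is the third absolute moment of a group velocity at that level. Up to a null set, $\Gamma$ is positive exactly on the essential support of the absolutely continuous spectrum of the autocorrelation matrix. For Hölder autocorrelations and Diophantine sampling ratios we obtain a dichotomy: at almost every $D$, the cost of delay is either of exact order $d^{-3}$ or $O(e^{-cd^a})$ for some $c,a>0$. Under synchronous sampling, the cubic order holds at all but finitely many levels in the spectrum. Under asynchronous sampling, an explicit source passes from one regime to the other at a critical modulation strength.

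## I. Introduction

A relay or a recorder samples a communications signal before compressing it, and its clock is usually not locked to the symbol clock. If the sampling interval is a rational multiple of the period of the signal statistics, the sampling is *synchronous* and the samples are cyclostationary. Otherwise it is *asynchronous*, and the statistics of the samples are only almost periodic. A basic question is what this distinction changes for compression.

The synchronous RDF was found by Kipnis, Goldsmith and Eldar [3], and the memoryless asynchronous case was treated in [4]. Tan, Dabora and Poor [1] allowed finite memory. They expressed the RDF as a phase average of upper limits of determinant minimizations, and conjectured that the phase is immaterial. In [2] they allowed pauses between blocks and, at low distortion and under diagonal dominance, expressed the RDF through synchronous RDFs. All these results let the decoder wait arbitrarily long, which a relay cannot do.

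Compression under a causality constraint was studied by Gorbunov and Pinsker [5], and sequential coding was formulated in [6]. Bounds on the zero-delay loss of stationary Gaussian sources appear in [8], [9]. The predictive scheme of [9] reaches the RDF as its filter delay tends to infinity. The closest work is that of Ma and Ishwar [7]. They expressed the minimum rate with delay $d$ as a constrained minimum of mutual information, and showed that delay $k$ incurs no loss for $k$-th order Gauss–Markov sources when the distortion is small enough for the Shannon lower bound to be tight. When the water level lies inside the spectrum, we know of no earlier determination of even the order of the loss, including for stationary sources.

**Main Contributions:** For sampled WSCS Gaussian sources with continuous autocorrelation and finite memory, we prove the following in the model of [7].

1. At almost every distortion, $d^3(R_d(D)-R(D))$ converges, and we identify the limit (Thm. 1).
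2. Almost everywhere, the limit is positive exactly when the autocorrelation matrix has absolutely continuous spectrum at the water level (Thm. 2).
3. For Hölder autocorrelations and Diophantine sampling ratios, at almost every other level the loss decays faster than any power of $d$ (Thm. 3).

Thus the reverse water-filling formula has the same form for both kinds of sampling, but the delay needed to approach it can be very different (Corollaries 1 and 2). The conjecture of [1] follows from a short preliminary step (Prop. 1).

Several ideas are borrowed. The converse uses a zero-mean penalty, as in information-relaxation duality [11]. The trace formalism [12], [13] and the asymptotic velocity [14], [15] come from the theory of Schrödinger operators. The link between velocity and absolute continuity is a classical theme there; see [16] and, recently, [17]. Our proof of Thm. 2 uses Guarneri's argument [16] and a commutator estimate in the spirit of [18]. The use of complex analysis in Thm. 3 is in the spirit of [19].

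**Organization:** Sec. II collects background, and Sec. III defines the coding problem and the quantities in the results. Sec. IV states and discusses the theorems, and Sec. V concludes. The proofs are in the appendices.

## II. Preliminary Background

### A. Notations

Rates are in nats. We write $x_\pm=\max(\pm x,0)$ and $i=\sqrt{-1}$. The unit vectors of $\ell^2(\mathbb Z)$ are $e_k$, and $\|A\|$ is the operator norm. The *lag* of the entry $A_{jk}$ is $k-j$. A matrix has *bandwidth* $b$ if it vanishes at lags of modulus greater than $b$. Its section on $\{0,\dots,l-1\}$ is $A^{(l)}$. The operations $\bar A$ and $\operatorname{Re}A$ act entrywise. For a function $f$, $\operatorname{sp}f$ is the support of its distributional Fourier transform, so that $\operatorname{sp}e^{i\xi x}=\{\xi\}$. Positive constants $C,c$ may change from line to line and never depend on $d$.

### B. Sampled Wide-Sense Cyclostationary Processes

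Throughout, $X_c(t)$ is a real zero-mean Gaussian process. Its autocorrelation $c_X(t,u)=\mathbb E\{X_c(t)X_c(t+u)\}$ is continuous, has period $T_c$ in $t$, and vanishes for $|u|>\lambda_c$. Choose the time unit so that $T_c=1$, and let $\alpha>0$ be the sampling interval. The samples $X[j]=X_c(\phi+j\alpha)$ have autocorrelation matrix
$$K(\phi)_{jk}=c_X\big(\phi+j\alpha,(k-j)\alpha\big),$$
with bandwidth $m=\lceil\lambda_c/\alpha\rceil$.

Fix the initial phase $\phi_s$. Let $\Omega$ be the closure of $\phi_s+\alpha\mathbb Z$ in $\mathbb R/\mathbb Z$, with its uniform probability measure $d\phi$. It is finite for rational $\alpha$, and is the whole circle otherwise.

Let $\mathcal M$ be the algebra of essentially bounded measurable families $A(\phi)$ of operators on $\ell^2(\mathbb Z)$ satisfying $A(\phi+\alpha)_{jk}=A(\phi)_{j+1,k+1}$. Set
$$\tau(A)=\int_\Omega A(\phi)_{00}\,d\phi,\qquad \|A\|_1=\tau(|A|),\qquad \|A\|_2^2=\tau(A^*A)=\sum_k\int_\Omega|A_{0k}|^2d\phi .$$
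Then $\mathcal M$ is a von Neumann algebra with faithful normal trace $\tau$, and $\tau(1)=1$. We use Hölder's inequality and three standard facts about self-adjoint $A,B\in\mathcal M$:

- $\|f(A)-f(B)\|_2\le\operatorname{Lip}(f)\|A-B\|_2$.
- $\frac{d}{dt}\tau f(A+tB)=\tau\big(f'(A+tB)B\big)$ for $f\in C^1$.
- $A\mapsto\tau f(A)$ is concave when $f$ is concave.

The *density of states* is the probability measure $N(\Delta)=\tau(1_\Delta(K))$.

### C. The Rate-Distortion Function

For $0<D<\tau(K)$, the *water level* is the unique $\theta\in(0,\|K\|)$ with $\int\min(\lambda,\theta)\,dN=D$. Define
$$R(D)=\frac12\int\big(\ln(\lambda/\theta)\big)_+\,dN(\lambda).\tag{1}$$
The map $D\mapsto\theta$ is locally bi-Lipschitz, so "almost every $D$" and "almost every $\theta$" are equivalent.

**Proposition 1.** *The per-sample information RDF of $(X[0],\dots,X[l-1])$ converges to (1) as $l\to\infty$. For irrational $\alpha$ the limit does not depend on $\phi_s$, as conjectured in [1, Remark 1].*

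*Proof:* See Appendix A. The argument is the usual one for the existence of the density of states [12]. ∎

## III. Problem Formulation and Model

The encoder observes $n$ independent copies of the sampled process, all with phase $\phi_s$. Let $\mathbf X[j]\in\mathbb R^n$ collect their $j$-th samples. Both terminals know $c_X$, $\alpha$ and $\phi_s$.

**Definition 1 (Codes with delay $d$; cf. [7]).** At each time $j=0,\dots,l-1$, the encoder sends an index from a set of size $M_j$, as a function of $\mathbf X[0],\dots,\mathbf X[j]$. The reconstruction $\mathbf Y[j]$ is a function of the indices sent up to time $\min(j+d,l-1)$. The rate is $\frac1{nl}\sum_j\ln M_j$, and the distortion is $\frac1{nl}\sum_j\mathbb E\|\mathbf X[j]-\mathbf Y[j]\|^2$.

**Definition 2 (RDF with delay $d$).** A pair $(R,D)$ is *$d$-achievable* if, for every $\varepsilon>0$ and all large $l$, there is such a code, for some $n$, with rate at most $R+\varepsilon$ and distortion at most $D+\varepsilon$. The infimum of these $R$ is $R_d(D)$.

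Next we define the velocity. Put
$$J_{jk}=i(k-j)K_{jk},\qquad V_t=\frac1t\int_0^te^{iuK}Je^{-iuK}\,du.$$
By the mean ergodic theorem, as $t\to\pm\infty$, $V_t$ converges in $\|\cdot\|_2$ to the orthogonal projection $V$ of $J$ onto the elements commuting with $K$. The operator $V\in\mathcal M$ is self-adjoint, with spectrum in $\mathcal I=[-\|J\|,\|J\|]$. Since $\bar K=K$ and $\bar J=-J$, we have $\bar V=-V$. For a stationary source with spectral density $S(\omega)$, $V$ is multiplication by $S'(\omega)$.

**Definition 3 (Regular levels).** Write $E_\lambda=1_{(-\infty,\lambda]}(K)$. A level $\theta$ is *regular* if:

- (R1) There is a finite measure $\nu_\theta$ on $\mathcal I$ such that, for every continuous $g$, the function $\lambda\mapsto\tau(g(V)E_\lambda)$ has derivative $\int g\,d\nu_\theta$ at $\theta$.
- (R2) Along some sequence of values of $t$, the derivatives $\varrho_t$ of $\lambda\mapsto\tau((V_t-V)^2E_\lambda)$ at $\theta$ exist and tend to zero.

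At a regular level, set
$$\Gamma(\theta)=\int|v|^3\,d\nu_\theta(v)=\frac{d}{d\theta}\tau\big(|V|^3E_\theta\big).$$

Almost every level is regular. For (R1), apply Lebesgue's differentiation theorem to a countable dense set of functions $g$ that includes $1$, and use $|\tau(g(V)1_\Delta(K))|\le\|g\|_\infty N(\Delta)$. For (R2), Fatou's lemma along the integers gives $\int\liminf_t\varrho_t\,d\theta\le\lim_t\|V_t-V\|_2^2=0$.

Finally, let $\mathcal P$ be the set of functions $w\ge0$ on $\mathbb R$ with $w-x_+\in L^2$ and $\operatorname{sp}w\subset[-1,1]$. Define
$$\mathcal E(w)=\frac14\int\big[(w(x)-x_+)^2+2w(x)x_-\big]dx,\qquad \kappa=\inf_{w\in\mathcal P}\mathcal E(w).\tag{2}$$

**Lemma 1.** *We have $1/(12\pi)\le\kappa<\infty$, and*
$$\kappa=\sup_h\ \frac14\int\big[x_+^2-(x+h(x))_+^2\big]dx,\tag{3}$$
*where $h$ ranges over real Schwartz functions with $\operatorname{sp}h$ compact and disjoint from $[-1,1]$.*

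*Proof:* See Appendix A. ∎

## IV. Main Theorems and Discussion

**Theorem 1.** *Consider the source of Sec. II-B with any sampling interval and phase. If the water level $\theta$ of $D\in(0,\tau(K))$ is regular, which holds for almost every $D$, then*
$$\lim_{d\to\infty}d^3\big(R_d(D)-R(D)\big)=\frac{\kappa\,\Gamma(\theta)}{\theta^2}.\tag{4}$$

*Proof:* See Appendix B. ∎

Let $\Pi(\phi)$ be the projection onto the absolutely continuous subspace of $K(\phi)$. It is measurable in $\phi$ [20], so $\Pi\in\mathcal M$. The measure $\Delta\mapsto\tau(\Pi1_\Delta(K))$ has a density. Let $\Sigma_{\rm ac}$ be the set on which that density is positive.

**Theorem 2.** *For the source of Sec. II-B, the sets $\{\theta:\Gamma(\theta)>0\}$ and $\Sigma_{\rm ac}$ agree up to a Lebesgue null set.*

*Proof:* See Appendix C. ∎

**Theorem 3.** *Suppose also that $c_X(t,u)$ is $\beta$-Hölder in $t$, uniformly in $u$. Suppose that $\alpha$ is Diophantine: $\operatorname{dist}(k\alpha,\mathbb Z)\ge c_0k^{-\gamma}$ for some $c_0,\gamma>0$ and all $k\ge1$. If the water level $\theta$ is regular and $\Gamma(\theta)=0$, then for all large $d$,*
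$$0\le R_d(D)-R(D)\le C\exp\big(-c\,d^{\beta/(\beta+\gamma)}\big).\tag{5}$$
*Consequently, for almost every $D$, the loss has exact order $d^{-3}$ if $\theta\in\Sigma_{\rm ac}$, and satisfies (5) otherwise.*

*Proof:* See Appendix D. ∎

Almost every $\alpha$ satisfies the Diophantine condition with every $\gamma>1$.

For rational $\alpha$ with denominator $q$, define the $q\times q$ spectral density matrix
$$S(\omega)_{jk}=\sum_{k'\equiv k\ (\mathrm{mod}\ q)}K(\phi_s)_{jk'}\,e^{i\omega(k'-j)}.$$
Let $\lambda_1(\omega),\dots,\lambda_q(\omega)$ be its analytic eigenvalue branches.

**Corollary 1 (Synchronous sampling).** *For rational $\alpha$ and all but finitely many $D\in(0,\tau(K))$,*
$$\lim_{d\to\infty}d^3\big(R_d(D)-R(D)\big)=\frac{\kappa}{2\pi q}\sum_{k=1}^q\ \sum_{\omega\in[0,2\pi):\,\lambda_k(\omega)=\theta}\Big(\frac{\lambda_k'(\omega)}{\theta}\Big)^2,$$
*and this limit is positive exactly when $\theta$ is in the spectrum of $K$. The case $q=1$ covers stationary finite-memory sources.*

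For the next corollary, let $U_1,U_2$ be independent zero-mean stationary Gaussian processes with autocorrelations $(2-|u|/\alpha)_+$ and $(1-|u|/\alpha)_+$. For $\mu>0$, set
$$X_c(t)=U_1(t)+2\sqrt\mu\,\cos(\pi t)\,U_2(t).\tag{6}$$

**Corollary 2 (A transition under asynchronous sampling).** *Sample (6) with a Diophantine $\alpha$, and let $\mu\ne1$. The spectrum of $K$ has Lebesgue measure $4|1-\mu|$. At almost every water level in the spectrum, the loss has exact order $d^{-3}$ if $\mu<1$, and satisfies (5) with $\beta=1$ if $\mu>1$.*

Both corollaries are proved in Appendix E.

### A. Discussion

**Remark 1 (Intuition for the exponent).** The optimal test channel applies the filter $(1-\theta/K)_+$, which has a corner at $\theta$. Within $d$ samples, components of velocity $v$ can be resolved only to accuracy $|v|/d$ in variance. The components that close to $\theta$ form a fraction of order $|v|/d$, and each loses an amount of order $(v/\theta d)^2$. The proof makes this count exact.

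**Remark 2 (Synchronous versus asynchronous sampling).** Consider the delay needed to come within $\delta$ of the RDF when the water level is in the spectrum. Under synchronous sampling it has order $\delta^{-1/3}$, apart from finitely many levels. For the source (6) with $\mu>1$ and Diophantine $\alpha$, it is at most polylogarithmic in $1/\delta$ at almost every level. The threshold $\mu=1$ is the Aubry–André localization transition, which here appears as a property of source codes.

**Remark 3 (Scope).** Achievability uses many copies of the source. This removes the space-filling loss and isolates the cost of not seeing the future. The converse holds for every $n$, but we do not claim that it is tight for $n=1$; see [10] for finite-blocklength effects with a single copy. The theorems make no assertion at irregular levels. We have no closed form for $\kappa$ beyond (2) and (3).

## V. Conclusion

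For sequential coding of sampled finite-memory WSCS Gaussian sources, we have found the coefficient of $d^{-3}$ in the cost of delay at almost every distortion, and have characterized when it vanishes. For Hölder autocorrelations and Diophantine sampling ratios, a vanishing coefficient forces stretched-exponential decay. The optimal exponent in that regime, and the case of infinite memory, remain open.

## Appendix A: Proofs of Prop. 1 and Lemma 1

*Proof of Prop. 1:* Let $A_1,\dots,A_k\in\mathcal M$ be banded, with entries continuous in $\phi$. All but $O(1)$ diagonal entries of $A_1^{(l)}\cdots A_k^{(l)}$ agree with those of $A_1\cdots A_k$. Equidistribution on $\Omega$ therefore gives, at every phase,
$$\tfrac1l\operatorname{tr}\big(A_1^{(l)}\cdots A_k^{(l)}\big)\to\tau(A_1\cdots A_k).\tag{A.1}$$
By polynomial approximation, the eigenvalue distribution of $K^{(l)}$ converges weakly to $N$. The finite-dimensional RDF is given by reverse water-filling over this distribution. Its water level converges to $\theta$, since $\int\min(\lambda,\theta)\,dN$ is strictly increasing on $(0,\|K\|)$. This proves convergence to (1). For irrational $\alpha$, neither $\Omega$ nor $N$ depends on $\phi_s$. ∎

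*Proof of Lemma 1:* Take an even Schwartz function $k\ge0$ with $\int k=1$ and $\operatorname{sp}k\subset[-1,1]$. Put $w_0=x_+*k$. Then $w_0\in\mathcal P$, and
$$w_0(x)-x_+=\int_{|x|}^\infty(y-|x|)k(y)\,dy$$
decays rapidly. Hence $\kappa<\infty$. For any $w\in\mathcal P$, the Fourier transform of $w-x_+$ equals $\xi^{-2}$ on $|\xi|>1$. Plancherel's theorem gives $\int(w-x_+)^2\ge1/(3\pi)$, so $\kappa\ge1/(12\pi)$.

On real $L^2$, let $\mathcal F(u)=\int(u^2+2ux_-)$ if $u\ge-x_+$, and $\mathcal F(u)=\infty$ otherwise. This functional is proper, convex and lower semicontinuous. Pointwise maximization gives its conjugate:
$$\mathcal F^*(2h)=\int\big[(x+h)_+^2-x_+^2-2x_+h\big]dx.$$
The integrand lies between $0$ and $h^2$, so $\mathcal F^*$ is finite and continuous.

Let $\mathcal H$ be the subspace of functions whose Fourier transform vanishes on $(-1,1)$, and let $u_0=w_0-x_+$. The continuity of $\mathcal F^*$ permits Fenchel–Rockafellar duality:
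$$4\kappa=\inf_{u\in u_0+\mathcal H^\perp}\mathcal F(u)=\sup_{h\in\mathcal H}\big[2\langle h,u_0\rangle-\mathcal F^*(2h)\big].$$
The functions $h$ in the lemma are dense in $\mathcal H$ and satisfy $\int hw_0=0$. Substitution gives (3). ∎

## Appendix B: Proof of Thm. 1

Dividing $K$ by $\theta$ makes the water level $1$, preserves regularity, and replaces $\Gamma$ by $\Gamma/\theta^2$. We therefore take $\theta=1$ here and in Appendix D, and write $\nu=\nu_1$.

### A. Two Coding Bounds

Let $\Psi(\lambda)=\frac12(\lambda-1-\ln\lambda)$ for $\lambda>1$, and $\Psi(\lambda)=0$ otherwise. Its derivative is Lipschitz. Put $W=2\Psi'(K)=(1-1/K)_+$. For $A\succeq0$ in $\mathcal M$, define
$$\mathsf R(A)=\tfrac12\tau\ln\big(1+K^{1/2}AK^{1/2}\big),\qquad \mathsf D(A)=\tau\big((1-A)K(1-A)+A\big),$$
and $\Phi=\mathsf R+\mathsf D/2$. Direct evaluation gives
$$\mathsf R(W)=R(D),\qquad \mathsf D(W)=D,\qquad \Phi(W)=\tfrac12\tau(K)-\tau\Psi(K).$$
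Call $A$ *admissible* if it is real, positive semidefinite, and has bandwidth $d$.

**Lemma B.1.**

*(a) Let $B\in\mathcal M$ be real, banded, and supported on lags greater than $d+m$. Put $K_B=(1+B)K(1+B)^*$. Every $d$-achievable pair $(R',D')$ satisfies $R'+D'/2\ge\frac12\tau(K)-\tau\Psi(K_B)$. In particular,*
$$R_d(D)-R(D)\ge\tau\Psi(K)-\tau\Psi(K_B).\tag{B.1}$$

*(b) If $A$ is admissible, then $(\mathsf R(A),\mathsf D(A))$ is $d$-achievable.*

*(c) Let $A_d$ be admissible and uniformly bounded, with $\|A_d-W\|_1\to0$. For large $d$,*
$$\sqrt{R_d(D)-R(D)}\le\sqrt{\Phi(A_d)-\Phi(W)}+C\|A_d-W\|_1.\tag{B.2}$$

*Proof:* In (a) and (b) we may assume that the entries are continuous in $\phi$. This is automatic for finite $\Omega$. On the circle, averaging over small phase shifts preserves the hypotheses and the norm bound, and converges in $\|\cdot\|_2$. All the functionals involved are continuous under such convergence.

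(a) Consider any code, and let $\mathbf X'=(1+B^{(l)})\mathbf X$, applied to each copy. The vector $\mathbf Y[j]$ is independent of $\mathbf X[k]$ for $k>j+d+m$. Hence $\mathbb E\langle\mathbf Y,\mathbf X'-\mathbf X\rangle=0$. If $K'$ is the covariance of one copy of $\mathbf X'$, then
$$\mathbb E\|\mathbf X-\mathbf Y\|^2=\mathbb E\|\mathbf X'-\mathbf Y\|^2+n\operatorname{tr}(K^{(l)}-K').$$
Ordinary reverse water-filling for $\mathbf X'$ gives
$$I(\mathbf X';\mathbf Y)+\tfrac12\mathbb E\|\mathbf X'-\mathbf Y\|^2\ge n\operatorname{tr}\big(K'/2-\Psi(K')\big).$$
Also, $\sum_j\ln M_j\ge I(\mathbf X';\mathbf Y)$. Combine these relations, divide by $nl$, and use (A.1) with polynomial approximation of $\Psi$.

(b) For one copy, take $Y=A^{(l)}X+Z$, where $Z\sim\mathcal N(0,A^{(l)})$ is independent of $X$. Then $I(X;Y)=\frac12\ln\det(1+A^{(l)}K^{(l)})$. By (A.1), the information and distortion per sample tend to $\mathsf R(A)$ and $\mathsf D(A)$. With $j'=\min(j+d,l-1)$, the Markov chain $Y_0^j-X_0^{j'}-X$ holds, so
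$$I(X;Y)=\sum_jI\big(X_0^{j'};Y_j\,\big|\,Y_0^{j-1}\big).$$

The strong functional representation lemma [21] simulates a channel of mutual information $I$ bits exactly, using shared randomness and a prefix code of expected length at most $I+\log_2(I+1)+5$. It also holds conditionally on data known to both terminals. Use it at time $j'$ to generate $Y_j$ for a large batch of copies. The overhead per copy vanishes as the batch grows.

To obtain fixed index sets, concatenate many independent batches and allow each stage slightly more than its expected length. After an overflow, the decoder outputs zeros. The overflow probability tends to zero by the law of large numbers. So does the added distortion, by Cauchy–Schwarz. Finally, fix a value of the shared randomness whose distortion is at most the average.

(c) We have $|\mathsf D(A_d)-D|\le C\|A_d-W\|_1$. The derivative of the quadratic $t\mapsto\mathsf D(tA_d)$ at $t=1$ tends to $-\tau(W)<0$. Thus $\mathsf D(t_dA_d)=D$ for some $t_d$ with $|t_d-1|\le C\|A_d-W\|_1$.

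By (b), and (a) with $B=0$, the function $g(t)=\Phi(tA_d)-\Phi(W)$ is nonnegative on $[0,2]$. Its first two derivatives are bounded there by a constant $C$. Taylor's inequality at $t=1-g'(1)/C$ gives $g'(1)^2\le2Cg(1)$. Hence
$$\sqrt{g(t_d)}\le\sqrt{g(1)}+\sqrt{C/2}\,|t_d-1|.$$
By (b), $R_d(D)-R(D)\le g(t_d)$. ∎

### B. Magnifying the Spectrum at the Water Level

Set
$$H=d(K-1),\qquad [f]=f(H,V),\qquad \|A\|_*=\sqrt d\,\|A\|_2.$$
For sequences indexed by $d$, write $A\approx A'$ if both are bounded in operator norm and $\|A-A'\|_*\to0$. This relation is preserved by sums, products and adjoints. Since $\bar V=-V$, the matrix $[f]$ is real whenever $f(x,-v)=\overline{f(x,v)}$.

By (R1), $d$ times the joint spectral distribution of $(H,V)$ converges vaguely to $dx\otimes\nu$. Moreover,
$$N([1-r,1+r])\le Cr\quad\text{for all }r>0,\tag{B.3}$$
which controls the tails. Consequently, if continuous functions $f_d$ converge locally uniformly to $f$ and $|f_d|\le C/(1+x^2)$, then
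$$d\,\tau[f_d]\to\iint f(x,v)\,dx\,d\nu(v).\tag{B.4}$$

Define trace-preserving automorphisms $\sigma_s$ and lag windows $M_\psi$ by
$$(\sigma_sA)_{jk}=e^{is(k-j)/d}A_{jk},\qquad (M_\psi A)_{jk}=\psi\big((k-j)/d\big)A_{jk}.$$
The next lemma says that frequency $\xi$ in $x$, at velocity $v$, occupies lag $d\xi v$.

**Lemma B.2.** *Write $f_s(x,v)=f(x+sv,v)$.*

*(a) If $(x-i)f$ extends continuously to $(\mathbb R\cup\{\infty\})\times\mathcal I$, then $\sigma_s[f]\approx[f_s]$ for each fixed $s$.*

*(b) Let $v\mapsto f(\cdot,v)$ be continuous into the Schwartz space. Let $\psi\in C_c^\infty$ satisfy $\psi(\xi v)=1$ whenever $\xi\in\operatorname{sp}f(\cdot,v)$. Then $M_\psi[f]\approx[f]$.*

*Proof:* (a) Put $Q=(H-i)^{-1}$, $Q'=\sigma_sQ$ and $Q_s=(H+sV-i)^{-1}$. All three are bounded in $\|\cdot\|_*$, by (B.4). Since $K$ is banded, $\sigma_sH=H+sJ+O(1/d)$ in operator norm. Hence $Q'H$ and $HQ_s$ are bounded. Also $Q_s=QC_1=Q'C_2$, with $C_1,C_2$ bounded uniformly in $d$. The resolvent identity gives
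$$Q_s-Q'=sQ'(J-V_t)Q_s+sQ'(V_t-V)Q_s+Q'\,O(1/d)\,Q_s.\tag{B.5}$$
Integration by parts shows that
$$J-V_t=\frac{HS_t-S_tH}{d},\qquad S_t=-i\int_0^t(1-u/t)\,e^{iuK}Je^{-iuK}du.$$
For fixed $t$, the first and third terms of (B.5) are thus $O(1/d)$ in $\|\cdot\|_*$. For the second term, the argument for (B.4), applied to the measure in (R2), gives
$$\|(V_t-V)Q\|_*^2=d\,\tau\big((V_t-V)^2(1+H^2)^{-1}\big)\to\pi\varrho_t.\tag{B.6}$$
Letting $\varrho_t\to0$ proves $Q'\approx Q_s$.

Next,
$$(\sigma_sV-V)Q_s=\sigma_s\big((V-V_t)Q\big)C_2+(\sigma_sV_t-V_t)Q_s+(V_t-V)QC_1.$$
For fixed $t$, $\|\sigma_sV_t-V_t\|\to0$, because $\sigma_sK\to K$ and $\sigma_sJ\to J$ in norm. By (B.6), $(\sigma_sV-V)Q_s\approx0$.

Consider the continuous functions $g$ on $(\mathbb R\cup\{\infty\})\times\mathcal I$ for which $(\sigma_s[g]-[g_s])Q_s\approx0$. They form an algebra, since $[g_s]$ commutes with $Q_s$. This algebra is uniformly closed and contains $1$, $v$ and $(x\pm i)^{-1}$. By the Stone–Weierstrass theorem it contains $g=(x-i)f$. Therefore
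$$\sigma_s[f]-[f_s]=\sigma_s[g]\,(Q'-Q_s)+(\sigma_s[g]-[g_s])Q_s\approx0.$$

(b) Write $\psi(y)=\int\hat\psi(s)e^{isy}ds$, so that $M_\psi=\int\hat\psi(s)\sigma_s\,ds$. In particular, $M_\psi$ is uniformly bounded for the operator norm. We have $\|\sigma_s[f]\|_*+\|[f_s]\|_*\le C(1+|s|)$. Part (a) and dominated convergence give $M_\psi[f]\approx[\int\hat\psi(s)f_s\,ds]$. The last integral multiplies the Fourier transform of $f(\cdot,v)$ by $\psi(\xi v)$, so it equals $f$. ∎

We also need an elementary approximation.

**Lemma B.3.** *Let $f$ be entire and real on $\mathbb R$, with $\sup_j|f^{(j)}(0)|<\infty$. If $\varepsilon>0$ and $r>2em\|K-1\|/\varepsilon$, then $f(H/r)$ is within $Ce^{-cd}$ in norm of a real polynomial in $K$ of bandwidth $\varepsilon d$.*

*Proof:* Truncate the Taylor series at degree $\varepsilon d/m$. A discarded term of degree $j$ has norm at most $C\big(e\|H\|/(rj)\big)^j\le C2^{-j}$. ∎

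Let $w_r(x)=r\,w_0(x/r)$, with $w_0$ from Appendix A. Lemma B.3 applies to $w_r(H)$, because $w_0''=k$ and $\operatorname{sp}k\subset[-1,1]$.

### C. The Converse

**Lemma B.4.** $\liminf_d d^3(R_d(D)-R(D))\ge\kappa\,\Gamma(1)$.

*Proof:* Take $h$ as in (3). Write $h=2\operatorname{Re}h_1$, with $\operatorname{sp}h_1$ compact in $(1,\infty)$. Let $\zeta:\mathcal I\to[0,1]$ be continuous and even, and vanish near $0$. Define
$$b(x,v)=\zeta(v)\,v\,h_1(x/v)\quad(v>0),\qquad b(x,-v)=\overline{b(x,v)},\qquad b(x,0)=0.$$
Then $[b]$ is real, and $\tilde h:=2\operatorname{Re}b=\zeta(v)|v|\,h(x/|v|)$.

Choose a real $\psi\in C_c^\infty((1,\infty))$ equal to $1$ on $\operatorname{sp}h_1$, and set $B=M_\psi[b]/d$. For large $d$, $B$ satisfies the hypotheses of Lemma B.1(a). Lemma B.2(b) gives $dB\approx[b]$. Since $[b](K-1)=[xb]/d$, it follows that
$$d(K_B-K)=d(BK+KB^*+BKB^*)\approx[\tilde h].\tag{B.7}$$

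We split $\tau\Psi(K_B)-\tau\Psi(K)$ into a linear term and a remainder. For self-adjoint $E$, let
$$\mathcal B(E)=\tau\big(\Psi(K+E)-\Psi(K)-\Psi'(K)E\big).$$
Differentiate along the segment from $E$ to $E'$ and use the Lipschitz bound for $\Psi'$. This gives
$$|\mathcal B(E)-\mathcal B(E')|\le C(\|E\|_2+\|E'\|_2)\|E-E'\|_2.$$
By (B.7), $\mathcal B(K_B-K)=\mathcal B([\tilde h]/d)+o(d^{-3})$. The operator $[\tilde h]$ commutes with $K$, and $\Psi(1+y)=y_+^2/4+O(|y|^3)$. Applying (B.4), with dominating function $C\tilde h^2$, we obtain
$$d^3\mathcal B(K_B-K)\to\frac14\iint\big[(x+\tilde h)_+^2-x_+^2-2x_+\tilde h\big]dx\,d\nu.\tag{B.8}$$

Since $B$ is real, the linear term is
$$\tau\big(\Psi'(K)(K_B-K)\big)=d^{-1}\tau([x_+]B)+\tfrac12\tau(WBKB^*).$$
Because $W\preceq|H|/d$ and $dB\approx[b]$,
$$0\le d^3\tau(WBKB^*)\le\|K\|\,\|W^{1/2}dB\|_*^2\to0.$$

Fix $r>\|J\|$ large enough for Lemma B.3 with $\varepsilon=1$. The product of $B$ with a matrix of bandwidth $d$ has zero trace. Hence $\tau([w_r]B)=O(e^{-cd})$. The function $x_+-w_r$ decays rapidly, so Cauchy–Schwarz and (B.4) yield
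$$d^2\tau([x_+]B)\to\operatorname{Re}\iint(x_+-w_r)\,b\,dx\,d\nu=\frac12\iint x_+\tilde h\,dx\,d\nu.\tag{B.9}$$
Here $\int w_rb\,dx=0$, since $\operatorname{sp}w_r\subset[-1/r,1/r]$ and every frequency of $b(\cdot,v)$ has modulus greater than $1/\|J\|$.

Combining (B.1), (B.8) and (B.9),
$$\begin{aligned}\liminf_d d^3\big(R_d(D)-R(D)\big)&\ge\frac14\iint\big[x_+^2-(x+\tilde h)_+^2\big]dx\,d\nu\\&\ge\int\zeta(v)|v|^3d\nu\cdot\frac14\int\big[x_+^2-(x+h)_+^2\big]dx.\end{aligned}$$
The second inequality uses concavity in $\zeta(v)$ and the substitution $x\mapsto|v|x$. Let $\zeta\uparrow1_{\{v\ne0\}}$ and apply (3). ∎

### D. Achievability

**Lemma B.5.** $\limsup_d d^3(R_d(D)-R(D))\le\kappa\,\Gamma(1)$.

*Proof:* Fix $w\in\mathcal P$ with $\mathcal E(w)<\infty$, and fix $0<\varepsilon<1/6$. Put
$$\rho(v)=\frac{|v|+\varepsilon}{1-4\varepsilon},\qquad w^v(x)=\rho(v)\,w\big(x/\rho(v)\big).$$
Fix $r$ as in Lemma B.3. Take a real Schwartz function $\chi_0$ with $|\chi_0|\le1=\chi_0(0)$ and $\operatorname{sp}\chi_0\subset[-1,1]$. Set $\chi(x)=\chi_0(\eta x)$, where $0<\eta\le1/r$ and $\eta\|J\|\le\varepsilon/2$. Let $g$ be a smooth, bounded, positive function equal to $1/\lambda$ for $\lambda\ge1$.

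*Step 1: An ideal filter.* Define
$$A_0=\frac1d[\chi^4w^v]+\frac1d\,g(K)\,[(1-\chi^4)w_r]\succeq0.\tag{B.10}$$
Since $W=g(K)[x_+]/d$, we have $d(A_0-W)=[f_d]$ for functions satisfying $|f_d|\le C(1+|x|)^{-4}$. They converge locally uniformly to $u-x_+$, where
$$u=\chi^4w^v+(1-\chi^4)w_r.$$
In particular, $\|A_0-W\|_1=O(d^{-2})$.

For $A$ commuting with $K$, we have $\Phi(A)=\tau\varphi(K,A)$, where
$$2\varphi(\lambda,y)=\ln(1+y\lambda)+(1-y)^2\lambda+y.$$
At $y=(1-1/\lambda)_+$, the derivative $\partial_y\varphi$ equals $(1-\lambda)_+/2$. The second derivative is bounded for $0\le\lambda\le\|K\|$ and $y\ge0$, and tends to $1/2$ as $(\lambda,y)\to(1,0)$. Taylor's formula and (B.4) give
$$d^3\big(\Phi(A_0)-\Phi(W)\big)\to\int\mathcal E(u(\cdot,v))\,d\nu(v).\tag{B.11}$$

*Step 2: An admissible approximation.* The function $w-w_0$ is band-limited and in $L^2$. Thus $w$ is entire of exponential type at most $1$, and is $O(1+|x|)$ on $\mathbb R$. By Akhiezer's factorization theorem [22, Thm. 7.5.1], a nonnegative function with these properties equals $|F_0|^2$ on $\mathbb R$, with $F_0$ entire of type at most $1/2$. The Paley–Wiener–Schwartz theorem gives $\operatorname{sp}F_0\subset[-\frac12,\frac12]$. Put
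$$F(x,v)=\chi(x)\sqrt{\rho(v)}\,F_0\big(x/\rho(v)\big).$$
This is a Schwartz function of $x$, continuously in $v$, and $|F|^2=\chi^2w^v$. Its frequencies satisfy $|\xi v|\le\frac12-\frac32\varepsilon$.

Choose $\psi$ equal to $1$ on this range and supported in $|y|\le\frac12-\varepsilon$. Then $U=M_\psi[F]\approx[F]$. The matrix $[|F|^2]$ is real, so
$$E:=\operatorname{Re}(U^*U)-[|F|^2]\approx0.$$
Let $P_1$ be the approximation of $[\chi]$ from Lemma B.3. Then $P_1\operatorname{Re}(U^*U)P_1$ is real and positive semidefinite, with bandwidth $d$.

Since $g$ is smooth, polynomials of degree at most $\varepsilon d/m$ approximate it on $[0,\|K\|]$ faster than any power of $1/d$. Together with Lemma B.3, this gives a real polynomial $P_2$ in $K$, of bandwidth $6\varepsilon d$, within $o(d^{-5})$ of the second term of (B.10). For large $d$, the matrix
$$A=d^{-1}P_1\operatorname{Re}(U^*U)P_1+P_2+d^{-5}$$
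is therefore admissible, and
$$A-A_0=d^{-1}[\chi]E[\chi]+O(d^{-5}).\tag{B.12}$$
Hence $\|A-A_0\|_2=o(d^{-3/2})$. Cauchy–Schwarz gives $\|A-A_0\|_1=o(d^{-2})$.

*Step 3: The cost of the approximation.* The functional $\mathsf R$ is concave and $\mathsf D$ is quadratic. Thus
$$2\big(\Phi(A)-\Phi(A_0)\big)\le\tau\big((A-A_0)Z\big)+\|K\|\,\|A-A_0\|_2^2,$$
where
$$Z=K(1+A_0K)^{-1}+1-2K+2A_0K.$$
The operator $Z$ is a function of $(K,V)$, and $|Z|\preceq|K-1|+CA_0\preceq C(1+|H|)/d$. Consequently $\|[\chi]Z[\chi]\|_2=O(d^{-3/2})$. By (B.12),
$$\big|\tau\big((A-A_0)Z\big)\big|\le d^{-1}\|E\|_2\,\|[\chi]Z[\chi]\|_2+O(d^{-5})=o(d^{-3}).$$

Since $\|A-W\|_1=O(d^{-2})$, (B.2) and (B.11) now give
$$\limsup_dd^3\big(R_d(D)-R(D)\big)\le\int\mathcal E(u(\cdot,v))\,d\nu.$$
Let $\eta\to0$, so that $u\to w^v$ pointwise. The integrand in (2) is nonnegative and convex, so its value at $u$ is at most the sum of its values at $w^v$ and $w_r$. By dominated convergence, the bound tends to $\mathcal E(w)\int\rho^3d\nu$. Finally, let $\varepsilon\to0$ and minimize over $w$. ∎

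Lemmas B.4 and B.5 prove Thm. 1.

## Appendix C: Proof of Thm. 2

We show that $1_{\{v\ne0\}}(V)=\Pi$. The measures $\tau(|V|^31_\Delta(K))$ and $\tau(\Pi1_\Delta(K))$ then have the same null sets, which proves the theorem. Note that $V$ commutes with $\Pi$, since it commutes with $K$.

*Step 1: $V$ vanishes on the singular subspace.* Let $Z=V(1-\Pi)$, and let $P$ project onto the indices $k\ge0$. The commutator $KP-PK$ has rank at most $2m$. Counting the entries of each lag that cross the origin gives
$$\int_\Omega\operatorname{tr}\big(iZ(KP-PK)\big)d\phi=\tau(ZJ)=\tau(ZV)=\tau\big(V^2(1-\Pi)\big).\tag{C.1}$$
The second equality holds because $Z$ commutes with $K$.

Fix $\phi$ outside a null set. The complex measure $\Delta\mapsto\operatorname{tr}\big(Z1_\Delta(K)(KP-PK)\big)$ is singular, because of the factor $1-\Pi$. For an interval $\Delta$ containing $\lambda$, its value is the trace of $Z$ times
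$$1_\Delta(K)\big((K-\lambda)P-P(K-\lambda)\big)1_\Delta(K).$$
This operator has rank at most $2m$ and norm at most $2|\Delta|$. The measure is therefore also absolutely continuous, so it is zero. By (C.1), $V(1-\Pi)=0$.

*Step 2: $V$ has no kernel in the absolutely continuous subspace.* Now let $Z=\Pi1_{\{0\}}(V)$, and let $Z'$ be a truncation of $Z$ to finitely many lags. The map $(\partial A)_{jk}=i(k-j)A_{jk}$ is a derivation with $\partial K=J$. Duhamel's formula gives
$$\partial(e^{itK}Z')=e^{itK}\big(itV_{-t}Z'+\partial Z'\big).$$
Hence, as $t\to\infty$,
$$t^{-1}\|\partial(e^{itK}Z')\|_2\to\|VZ'\|_2\le\|J\|\,\|Z'-Z\|_2.$$
Apply Chebyshev's inequality and then let $Z'\to Z$. For each $\varepsilon>0$, the part of $e^{itK}Z$ at lags of modulus greater than $\varepsilon t$ tends to zero in $\|\cdot\|_2$. With $y=Z(\phi)e_0$, it follows that
$$\int_\Omega p_{t,\varepsilon}\,d\phi\to\tau(Z),\qquad p_{t,\varepsilon}(\phi)=\frac1t\int_0^t\sum_{|k|\le\varepsilon t}|\langle e_k,e^{iuK}y\rangle|^2du\le1.\tag{C.2}$$

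For fixed $\phi$, the spectral measure of $y$ is absolutely continuous. Write $y=y'+y''$, where $y'$ has spectral density at most $L$ and $\|y''\|\to0$ as $L\to\infty$. Plancherel's theorem gives $\int_{\mathbb R}|\langle e_k,e^{iuK}y'\rangle|^2du\le2\pi L$. Thus
$$\limsup_tp_{t,\varepsilon}\le8\pi\varepsilon L+2\|y''\|^2,$$
and so $\limsup_tp_{t,\varepsilon}\to0$ as $\varepsilon\to0$. The reverse Fatou lemma and dominated convergence in (C.2) give $\tau(Z)=0$. Hence $Z=0$. ∎

## Appendix D: Proof of Thm. 3

Put $a=\beta/(\beta+\gamma)$ and $G(z)=(K-z)^{-1}$. We prove that, uniformly in $\phi$,
$$|W_{0k}|\le Ce^{-c|k|^a}.\tag{D.1}$$
This suffices. Truncating $W$ to bandwidth $d$ then changes it by at most $\delta_d=Ce^{-cd^a}$ in norm. Adding $\delta_d$ times the identity gives an admissible $A_d$ with $\|A_d-W\|\le2\delta_d$, and (B.2) gives the upper bound in (5). The lower bound is (B.1) with $B=0$. The last sentence of the theorem follows from Thms. 1 and 2.

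In this appendix, $n$ denotes the half-length of an interval, and $K_n$ is the section of $K$ on $[-n,n]$.

*Step 1: Counting eigenvalues.* Let $\mathcal N_n(r,\phi)$ count the eigenvalues of $K_n(\phi)$ in $[1-r,1+r]$. We claim that for all $n\ge1$, $r>0$ and $\phi$,
$$\mathcal N_n(r,\phi)\le C_0(nr+n^{1-a}).\tag{D.2}$$
Cut a long section into blocks of length $2n+1$. Each cut is a perturbation of rank at most $2m$. Eigenvalue interlacing, weak convergence to $N$, and (B.3) give $\int\mathcal N_n(r,\phi')\,d\phi'\le C(nr+1)$.

For $s\ge1$, the Diophantine condition provides a continued-fraction denominator of $\alpha$ between $s$ and $Cs^\gamma$. Hence, for any $\phi$ and $\phi'$, there is $0\le j\le Cs^\gamma$ such that $\phi+j\alpha$ is within $2/s$ of $\phi'$. Shifting the section by $j$ changes the count by at most $2j$. The remaining phase difference changes $K_n$ by at most $Cs^{-\beta}$ in norm. Thus
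$$\mathcal N_n(r,\phi)\le\mathcal N_n(r+Cs^{-\beta},\phi')+Cs^\gamma.$$
Averaging over $\phi'$ and taking $s=n^{1/(\beta+\gamma)}$ proves (D.2).

*Step 2: Fast decay at one height.* Let $\mathcal D_\ell$ be the closed disk with center $1+i/\ell$ and radius $1/(4\ell)$. We claim that for every $L>0$ there is an integer $\ell$ such that
$$|G(z)_{0k}|\le C_\ell\,e^{-L|k|/\ell}\quad\text{for all }k,\ \phi\text{ and }z\in\mathcal D_\ell.\tag{D.3}$$

Since $\Gamma(1)=0$, the measure $\nu$ is supported at $v=0$. Use Appendix B with $\ell$ in place of $d$. For $\operatorname{Im}z'>0$, Lemma B.2(a) and (B.4) give $\sigma_s(H-z')^{-1}\approx(H-z')^{-1}$. Integrate the squared $\|\cdot\|_*$ difference over $s\in[0,1]$. Since $\int_0^1|e^{isk/\ell}-1|^2ds\ge c$ for $|k|\ge\ell/2$, we obtain
$$\sum_{|k|\ge\ell/2}\int_\Omega|G(1+z'/\ell)_{0k}|^2d\phi=o(\ell).\tag{D.4}$$
By (B.3), the left side is also $O(\ell)$ uniformly for $|z'-i|\le1/2$.

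Let $\chi$ be multiplication by the ramp that rises linearly from $0$ at an integer $b\ge0$ to $1$ at $b+\ell$. The commutator $K\chi-\chi K$ has norm at most $C_1/\ell$, and its rows and columns are supported in $[b-m,b+\ell+m]$. Using the Hilbert–Schmidt norm, define the continuous function
$$q_\ell(\phi)=\frac{C_1}{\ell}\sup_{z\in\mathcal D_\ell}\big\|1_{[2\ell,\infty)}G(z)1_{[-m,\ell+m]}\big\|_{\rm HS}.$$
The squared Hilbert–Schmidt norm is subharmonic in $z$. Its supremum on $\mathcal D_\ell$ is therefore at most four times its mean on the concentric disk of twice the radius. By (D.4) and dominated convergence, $\int q_\ell^2\,d\phi\to0$. Fix $\ell\ge2m$ with $\int q_\ell^2\,d\phi<e^{-6L}$.

For $z\in\mathcal D_\ell$ and $y=G(z)e_0$, we have $\chi y=G(z)(K\chi-\chi K)y$. Therefore
$$\|1_{[b+2\ell,\infty)}y\|\le q_\ell(\phi+b\alpha)\,\|1_{[b-m,\infty)}y\|.$$
Iterating with $b=0,3\ell,6\ell,\dots$ gives
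$$\|1_{[3\ell j,\infty)}y\|\le\|y\|\prod_{k<j}q_\ell(\phi+3\ell k\alpha).$$
Rotation by $3\ell\alpha$ is uniquely ergodic. By the arithmetic–geometric mean inequality, the product is at most $e^{-3Lj}$ for large $j$, uniformly in $\phi$. This proves (D.3) for $k\ge0$. Negative $k$ follows from $G_{0k}=G_{k0}$ and a shift of phase.

*Step 3: Descending toward the real axis.* Let $G^n(z)=(K_n-z)^{-1}$, and let $f(z)=G^n(z)_{0j}$ with $n-m<|j|\le n$. The resolvent identity reads
$$f=G_{0j}+\sum_{|k|>n,\ |k'|\le n}G_{0k}K_{kk'}G^n_{k'j}.$$
The sum has $O(m^2)$ nonzero terms. By (D.3), $|f|\le C_\ell e^{-Ln/\ell}$ on $\mathcal D_\ell$.

Write $f(z)=\sum_kc_k/(\lambda_k-z)$, where $\lambda_k$ are the eigenvalues of $K_n$ and $\sum_k|c_k|\le1$. Remove the nearby poles with the polynomial
$$p(z)=\prod_{|\lambda_k-1|\le4/\ell}\ell(z-\lambda_k).$$
By (D.2), its degree $M$ is at most $5C_0n/\ell$ for large $n$. On $|z-1|\le3/\ell$, the function $7^{-M}pf$ is holomorphic and bounded by $\ell$. On $\mathcal D_\ell$ it is bounded by $C_\ell e^{-Ln/\ell}$. The two-constants theorem gives
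$$|p(z)f(z)|\le C_\ell\,7^Me^{-\omega_0Ln/\ell}\quad\text{for }|z-1|\le2/\ell.$$
Here $\omega_0>0$ is a lower bound on a harmonic measure. It is an absolute constant, since the configuration does not depend on $\ell$ after rescaling.

Let $\eta_n=\exp(-n^a/\ell)$. For $\eta_n\le\eta\le1/\ell$, (D.2) gives
$$-\ln|p(1+i\eta)|\le\int_\eta^{1/\ell}\frac{\mathcal N_n(r,\phi)}r\,dr\le\frac{2C_0n}\ell.$$
The constant $C_0$ does not depend on $\ell$, so we may take $L=(12C_0+1)/\omega_0$ in Step 2. Since $\ln7<2$, we get $|f(1+i\eta)|\le Ce^{-n/\ell}$.

For $|k|=n+1$, a second resolvent identity gives
$$G_{0k}=-\sum_{|j|\le n<|j'|}G^n_{0j}K_{jj'}G_{j'k}.$$
Using $\|G(1+i\eta)\|\le1/\eta$ and complex conjugation, we conclude that
$$|G(1\pm i\eta)_{0k}|\le C\eta^{-1}e^{-n/\ell}\quad\text{for }\eta_n\le\eta\le1/\ell.\tag{D.5}$$

*Step 4: The filter.* By the spectral theorem,
$$W=-\frac1{2\pi i}\oint(1-1/z)\,G(z)\,dz,$$
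where the contour bounds the rectangle $1\le\operatorname{Re}z\le\|K\|+1$, $|\operatorname{Im}z|\le1$. The contour may cross the spectrum at $z=1$, but the factor $1-1/z$ keeps the integrand bounded in norm.

Take the $(0,k)$ entry, with $|k|=n+1$. On the left side of the rectangle, the part $|\operatorname{Im}z|<\eta_n$ contributes $O(\eta_n)$. By (D.5), the part $\eta_n\le|\operatorname{Im}z|\le1/\ell$ contributes $O(e^{-n/\ell})$. The rest of the contour is at distance at least $1/\ell$ from the spectrum. There the resolvent of a bounded banded matrix decays exponentially in the lag, by the Combes–Thomas estimate [23]. This proves (D.1). ∎

## Appendix E: Proofs of the Corollaries

*Proof of Corollary 1:* The formula defining $S(\omega)$ respects products and adjoints of $q$-periodic matrices. It sends $J$ to $S'(\omega)$, and $\tau$ to $\frac1{2\pi q}\int_0^{2\pi}\operatorname{tr}(\cdot)\,d\omega$. By Rellich's theorem, $S(\omega)$ has analytic orthonormal eigenvectors $u_k(\omega)$. Time averaging sends $S'$ to $\sum_k\lambda_k'u_ku_k^*$, except possibly where nonidentical branches meet. This matrix function therefore represents $V$.

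Exclude the critical values of the branches on $[0,2\pi]$, including the values of constant branches. Exclude also the values at which nonidentical branches meet. By analyticity, only finitely many levels are excluded. At any other level, a change of variables gives (R1), with
$$\nu_\theta=\frac1{2\pi q}\sum_{\lambda_k(\omega)=\theta}\frac{\delta_{\lambda_k'(\omega)}}{|\lambda_k'(\omega)|}.$$
It also gives
$$\varrho_t=\frac1{2\pi q}\sum_{\lambda_k(\omega)=\theta}\frac{\|(V_t-V)(\omega)\,u_k(\omega)\|^2}{|\lambda_k'(\omega)|}\to0,$$
which is (R2). Thm. 1 now gives the formula. The sum is nonempty exactly when $\theta$ is in the spectrum, and its terms are positive. ∎

*Proof of Corollary 2:* The sampled autocorrelation matrix is $K=2+2\mu+H_\mu$, where
$$(H_\mu y)_j=y_{j-1}+y_{j+1}+2\mu\cos\big(2\pi(\phi+j\alpha)\big)y_j$$
is the almost Mathieu operator. We use three known results for irrational $\alpha$:

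- For $\mu\ne1$, its spectrum has measure $4|1-\mu|$ [24].
- On the spectrum, its Lyapunov exponent equals $\max(0,\ln\mu)$ [25].
- For almost every phase, the zero set of the Lyapunov exponent is an essential support of the absolutely continuous spectrum [26].

Up to null sets, $\Sigma_{\rm ac}$ is thus the whole spectrum for $\mu<1$, and is empty for $\mu>1$. The autocorrelation of (6) is Lipschitz in $t$, so Thm. 3 applies with $\beta=1$. ∎
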